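\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dhat}{\widehat d}
\newcommand{\dbar}{\overline d}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\est}{\mathrm{est}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\Extract}{\textnormal{\textsc{Extract}}}
\DeclareMathOperator*{\med}{med}

\title{Approximating Tours in Directed Metrics\\ under Semi-Random Corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

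\begin{document}
\maketitle

\begin{abstract}
In a directed metric on $n$ points, each pair of points is selected independently with constant probability $0<p<1$, and an adversary rewrites the two distances of every selected pair. From the resulting table alone, we want a traveling salesman tour of small true cost. For symmetric metrics, Anand, Gupta, Jayaram, Lee and Vakilian gave an $O(\log n)$-approximation when $p<1/4$, by an argument that depends on symmetry. We determine the best ratio for directed metrics, up to factors depending on $p$, in each of their three models:
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item If distances can only increase, it is $\Theta(\sqrt{\log n})$.
\item If distances can only decrease, it is $\Theta(\log n)$.
\item If distances can change arbitrarily, there is a phase transition at $p=1/3$. The ratio is $\Theta(\log n)$ for $p<1/3$ and $\Theta(\log^2 n)$ for $1/3\le p<1/2$. (It was known to be $\Theta(n)$ for $p\ge1/2$.)
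\end{enumerate}
The first algorithm takes polynomial time and the others take quasi-polynomial time. The lower bounds hold regardless of running time. The last two upper bounds come from a theorem that reconstructs the metric itself. For $p<1/2$, it also recovers, from corrupted comparisons in an arbitrary partial order, every relation that spans a chain of suitable polylogarithmic length, with no false relations, with high probability.
\end{abstract}

\section{Introduction.}

Bateni, Dharangutte, Jayaram and Wang~\cite{BDJW} introduced a model of unreliable distances in which the locations of the errors are random and their values are adversarial. They asked how well a minimum spanning tree (MST) can be approximated from such data. Anand, Gupta, Jayaram, Lee and Vakilian~\cite{AGJLV} showed that the answer is $O(1)$ if errors only increase distances, and $\Theta(\log n)$ if they only decrease distances. For unrestricted errors they obtained $\Theta(\log n)$ at error rates $p<1/4$, and a linear lower bound for $p\ge1/2$. Up to a factor of two, these are also results about traveling salesman tours.

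Their proofs bound a doubtful distance $d(u,v)$ by $d(u,x)+d(v,x)$, where $x$ is a later point on a path and has uncorrupted distances to both $u$ and $v$. This step travels backwards from $x$ to $v$. It is unavailable for travel times, conversion costs or precedence relations, which satisfy the triangle inequality without being symmetric.

Dropping symmetry also enlarges the problem considerably. A partial order $P$ defines a directed metric $d_P$, with $d_P(x,y)=0$ if $x\le y$ and $d_P(x,y)=1$ otherwise. A tour of cost $c$ splits $P$ into $c$ chains, so by Dilworth's theorem~\cite{Dil} the optimal cost is the width of $P$. The directed problem therefore contains a version of sorting with persistent errors~\cite{BM} in which the hidden order is partial and the errors are semi-random.
\begin{center}
\emph{How much of a metric can be recovered from semi-random corruptions\\ using the triangle inequality alone?}
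\end{center}

\subsection{Our Results.}

We give tight bounds for the asymmetric traveling salesman problem (ATSP) in all three models.\footnote{Arborescences have no useful approximation. Take a poset with an isolated root, two further minimal points, and every other point above a random one of those two. The optimum is $2$, but the parent of a point is hidden with probability at least $p^2$.} Throughout, $p$ is a known constant, and asymptotic notation hides the dependence on $p$.

\textbf{One-sided corruptions.} Even when distances can only increase, a constant ratio is no longer possible. When they can only decrease, the symmetric ratio survives.

\begin{theorem}[Increase-only corruption]\label{thm:inc}
For $0<p<1$, the best approximation ratio for ATSP in the increase-only model is $\Theta(\sqrt{\log n})$. It is achieved in polynomial time.
\end{theorem}

\begin{theorem}[Decrease-only corruption]\label{thm:dec}
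For $0<p<1$, the best approximation ratio for ATSP in the decrease-only model is $\Theta(\log n)$. It is achieved in time $n^{O(\log n)}$.
\end{theorem}

\textbf{General corruptions.} Our main result is that the general model has a second threshold, strictly below $1/2$.

\begin{theorem}[General corruption]\label{thm:gen}
The best approximation ratio for ATSP in the general model is
\[
\Theta(\log n)\quad\text{if } 0<p<\tfrac13,
\qquad\qquad
\Theta(\log^2 n)\quad\text{if } \tfrac13\le p<\tfrac12 .
\]
These ratios are achieved in time $n^{O(\log n)}$ and $n^{O(\log^2 n)}$, respectively.
\end{theorem}

All our algorithms are deterministic, and their guarantees hold both in expectation and with high probability. The lower bounds apply to randomized algorithms with unlimited time, even on metrics of the form $d_P$. Table~\ref{tab} collects the bounds.

\begin{table}[t]
\centering
\begin{tabular}{@{}llll@{}}
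\toprule
\textbf{Corruption model} & \textbf{Best ratio} & \textbf{Runtime} & \textbf{Reference}\\
\midrule
Increase-only, $0<p<1$ & $\Theta(\sqrt{\log n})$ & $n^{O(1)}$ & Theorem~\ref{thm:inc}\\
Decrease-only, $0<p<1$ & $\Theta(\log n)$ & $n^{O(\log n)}$ & Theorem~\ref{thm:dec}\\
General, $0<p<1/3$ & $\Theta(\log n)$ & $n^{O(\log n)}$ & Theorem~\ref{thm:gen}\\
General, $1/3\le p<1/2$ & $\Theta(\log^2 n)$ & $n^{O(\log^2 n)}$ & Theorem~\ref{thm:gen}\\
General, $p\ge1/2$ & $\Theta(n)$ & any tour & \cite{AGJLV}\\
\bottomrule
\end{tabular}
\caption{Approximating ATSP from corrupted distances.}\label{tab}
\end{table}

\textbf{Reconstructing the metric.} The upper bounds in Theorems~\ref{thm:dec} and~\ref{thm:gen} follow from a statement that does not mention tours. Let $d_m(u,v)$ be the cost of traveling from $u$ to $v$ with $m$ stops:
\[
d_m(u,v)=\min\{\,d(u,x_1)+d(x_1,x_2)+\dots+d(x_m,v)\;:\;x_1,\dots,x_m\text{ distinct}\,\}.
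\]

\begin{theorem}[Reconstruction]\label{thm:rec}
Fix $\eps>0$. In the decrease-only model with $p<1$, and in the general model with $p<1/2$, one can compute in time $n^{O(m)}$ a table $\dbar$ such that, with high probability,
\[
d(u,v)\le \dbar(u,v)\le(1+\eps)\,d_m(u,v)\qquad\text{for all }u,v .
\]
Here $m=O_\eps(\log^2 n)$ in the general model with $p\ge1/3$, and $m=O_\eps(\log n)$ otherwise.
\end{theorem}

The theorem has no exceptional points and never underestimates a distance. Such a table yields an $O(m)$-approximate tour, so our lower bounds show that the order of $m$ is optimal for every $p>0$ in these ranges.

\begin{corollary}[Sorting a partial order]\label{cor:poset}
Suppose each comparison in an $n$-element poset of width $w$ is replaced by an adversarial answer, independently with probability $0<p<1/2$. In quasi-polynomial time and with high probability, one can find a suborder containing every relation $u<v$ that has a chain of $m$ elements between $u$ and $v$, and a partition into at most $(m+1)w$ true chains. Here $m=O(\log n)$ for $p<1/3$ and $m=O(\log^2n)$ otherwise. In the worst case over posets, both orders are optimal.
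\end{corollary}

\textbf{Paper Outline.} Section~\ref{sec:overview} explains the ideas and fixes notation. Sections~\ref{sec:inc}, \ref{sec:dec} and~\ref{sec:gen} give the algorithms for the three models. Section~\ref{sec:lower} proves the lower bounds.

\subsection{Related Work.}

The closest work is~\cite{AGJLV}. Its $O(\log n)$-approximations are inefficient, and it gives an $O(\log^4n)$-approximation in quasi-polynomial time for decrease-only corruptions with $p\le0.1$. Restricted to symmetric metrics, Theorems~\ref{thm:dec} and~\ref{thm:gen} imply all of these guarantees. That paper also gives evidence that polynomial time does not suffice in the decrease-only model. We borrow its idea of enumerating sets of logarithmic size and letting them vote. Taking medians of corrupted distances goes back to~\cite{BDJW}, which also proves an $\Omega(\log n)$ lower bound for symmetric metrics.

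Braverman and Mossel~\cite{BM} sort a total order under persistent random errors so that each element is $O(\log n)$ places from its true position; see also~\cite{GLLP}. Posets have been sorted with exact comparisons~\cite{DKMRV}, and equivalence relations have been recovered from noisy ones~\cite{MS}. Huang, Jiradilok and Mossel~\cite{HJM} denoise symmetric distances between random samples under stochastic noise. We know of no earlier guarantee for arbitrary directed metrics or posets under semi-random corruptions.

\section{Technical Overview.}\label{sec:overview}

We describe the ideas for posets. Weighted metrics are handled by attaching arrival times to the points of a path.

\subsection{Certifying a Relation.}

To be sure that $u<v$, we want many witnesses between $u$ and $v$ whose comparisons with $u$ and $v$ are corrupted at the typical rate. The true order has only polynomially many intervals, so a union bound shows that every large interval is typical for every point. A set computed from the data has no such guarantee. The adversary may steer it so that all its members have corrupted comparisons with $u$.

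Voting along an apparent chain places an unknown true interval between two known sets, up to $O(\log n)$ points. For decrease-only errors this is enough: a true relation never disappears, so we can require $u$ to appear below almost all of the larger set. For general errors we can only test a density, and the two known sets must have almost equal sizes.

\subsection{The Threshold at $1/3$.}

Intervals along a chain are nested and have at most $n$ points. As in region growing~\cite{Awe}, within $O(\log n)$ steps there is a place where they grow slowly. However, it takes $\Theta(\log n)$ points of an apparent chain to guarantee one true step. This gives $m=O(\log^2n)$.

For $p<1/3$, the steps need not be true. Consider the string of comparisons between one point and an arbitrary sequence. If at least half its bits are ones, then after corruption more than a third typically still are. If at most half are ones, then fewer than two thirds are afterwards. So the adversary cannot choose whether a point looks clearly inside a set or clearly outside it, and we can check that few points look ambiguous. Together with a separate treatment of small intervals, this gives $m=O(\log n)$.

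At $p=1/3$, a fair coin can be made to look like a noisy $0$ or a noisy $1$, as the adversary prefers. In a poset with many random relations, this lets the adversary shift the apparent position of every point by one step in a hypercube. Balls in the hypercube expand quickly, so single steps suffice to fill most of a ball of radius $\Theta(\log n)$ with corrupted neighbors of $u$. This is a finite version of the ``Ponzi scheme'' for non-amenable spaces of Block and Weinberger~\cite{BW}. Each step corresponds to $\Theta(\log n)$ elements of a forged chain, which gives the $\Omega(\log^2n)$ bound.

\subsection{Preliminaries.}

A \emph{directed metric} on an $n$-point set $X$ is a function $d:X^2\to[0,\infty)$ with $d(x,x)=0$ and $d(x,z)\le d(x,y)+d(y,z)$. A \emph{tour} is a directed Hamiltonian cycle, and $\OPT$ is the least true cost of a tour.

\begin{definition}[Semi-random corruptions]
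A set $H$ of \emph{corrupted} pairs contains each unordered pair of distinct points independently with probability $p$. An adversary who knows $d$ and $H$ chooses $\dhat\ge0$, with $\dhat(x,y)=d(x,y)$ whenever $\{x,y\}\notin H$. This is the \emph{general} model. The \emph{increase-only} model also requires $\dhat\ge d$, and the \emph{decrease-only} model requires $\dhat\le d$. An algorithm has \emph{ratio} $\alpha$ if, for every $d$ and every adversary, it maps $\dhat$ to a tour of expected true cost at most $\alpha\,\OPT$.
\end{definition}

We assume $n$ is large, and ``with high probability'' means with probability $1-O(n^{-10})$. Every distance is at most $\OPT$, so every tour costs at most $n\,\OPT$. High-probability guarantees therefore imply guarantees in expectation. Running time counts arithmetic operations. We use the theorem of Svensson, Tarnawski and V\'egh~\cite{STV} that ATSP in a known directed metric has a polynomial-time $O(1)$-approximation.

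Set $\theta=1$ in the decrease-only model. In the general model, set $\theta=1/3$ if $p<1/3$, and $\theta=1/2$ if $1/3\le p<1/2$. Let
\[
\gamma=(\theta-p)/10,\qquad k=\lceil20\gamma^{-2}\ln n\rceil .
\]
A point $y$ is \emph{bad for} a set $S$ if $\{x,y\}\in H$ for more than $(p+\gamma)|S|$ points $x\in S$. A set is \emph{reliable} if no point is bad for it.

\begin{lemma}\label{lem:bad}
With high probability, every set $S$ with $|S|\ge k$ has fewer than $k$ bad points.
\end{lemma}
\begin{proof}
Fix $S$ and a set $Y$ of $k$ points. The number of corrupted pairs in $S\times Y$ is a weighted sum of independent indicators, with weights at most $2$ and total weight at most $k|S|$. By Hoeffding's inequality it exceeds $(p+\gamma)k|S|$ with probability at most $e^{-\gamma^2k|S|}\le n^{-20|S|}$. For each size $|S|$ there are at most $n^{2|S|}$ choices of $(S,Y)$.
\end{proof}

We assume this event in Sections~\ref{sec:dec} and~\ref{sec:gen}. An \emph{out-ball} is a set $\{y:d(x,y)\le\rho\}$ and an \emph{in-ball} is a set $\{y:d(y,x)\le\rho\}$, where $\rho\ge0$. A \emph{lens} is the intersection of an out-ball and an in-ball. There are at most $n^4$ lenses, they do not depend on $H$, and $X$ is one of them.

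\section{Finding Tours in the Increase-Only Model.}\label{sec:inc}

\begin{quote}
\emph{Compute the shortest-path metric of $\dhat$, and run the algorithm of~\cite{STV} on it.}
\end{quote}
The analysis bounds the width of the random order studied by Barak and Erd\H{o}s~\cite{BE}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:inc}]
The shortest-path metric of $\dhat$ is at least $d$, so it suffices to exhibit a cheap tour in it. Number the points along an optimal tour. Write $i\prec j$ if there is an increasing path from $i$ to $j$ whose pairs are uncorrupted.

Let $L=\lceil20(1-p)^{-2}\ln n\rceil$. If $j-i>L$, then $i\prec j$ by a two-edge path except with probability $n^{-20}$. So with high probability every antichain lies within $L+1$ consecutive positions. All pairs in an antichain are corrupted. The expected number of $w$-sets with both properties is at most $n(L+1)^wp^{\binom w2}$, which is below $n^{-10}$ for some $w=O(\sqrt{\log n})$.

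Dilworth's theorem now gives at most $w$ chains. Each can be traversed along uncorrupted forward edges at cost at most $\OPT$. With high probability any two points have a common uncorrupted neighbor, so consecutive chains can be joined at cost at most $2\,\OPT$. The total is at most $3w\,\OPT$.
\end{proof}

\section{Reconstruction and the Decrease-Only Model.}\label{sec:dec}

The first two subsections apply to both the decrease-only and the general model.

\subsection{Routes, Necklaces and the Algorithm.}

We use two integers $b$ and $q$, fixed later for each model. They satisfy $k\le b=O(\log n)$, and $q=O(1)$ except in the general model with $p\ge1/3$, where $q=O(\log n)$. Let $K=\lceil b/\gamma^2\rceil$ and $m_0=(2q+1)K$.

\begin{definition}[Route]
A \emph{route} consists of distinct points $x_1,\dots,x_{m_0}$, a \emph{duration} $r\ge0$, and times $0\le\tau(x_1)\le\dots\le\tau(x_{m_0})\le r$ that are integer multiples of $r/(2m_0)$. A pair with $x$ before $x'$ is \emph{feasible} if $d(x,x')\le\tau(x')-\tau(x)$, and it \emph{looks feasible} if this holds for $\dhat$. The route is \emph{honest} if all its pairs are feasible.
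\end{definition}

Feasibility is transitive. A path of $m_0$ distinct points and true length $L$ gives an honest route of duration $2L$: round each step up to a multiple of $L/m_0$. To a point $x$ of a route we attach the balls
\[
O(x)=\{y:d(x,y)\le r-\tau(x)\},\qquad I(x)=\{y:d(y,x)\le\tau(x)\},
\]
and we define $\widehat O(x)$ and $\widehat I(x)$ in the same way from $\dhat$. By the triangle inequality,
\begin{equation}\label{eq:nest}
(x,x')\text{ feasible}\quad\Longrightarrow\quad x'\in O(x')\subseteq O(x)\quad\text{and}\quad x\in I(x)\subseteq I(x').
\end{equation}
Cut the route into consecutive \emph{blocks} $B_0,\dots,B_{2q}$ of $K$ points each.

\begin{definition}[Necklace]
A \emph{necklace} of a route consists of \emph{hubs} $h_i\in B_{2i}$ for $0\le i\le q$, and \emph{beads} $T_i\subseteq B_{2i-1}$ of size $b$ for $1\le i\le q$. It is \emph{genuine} if $(h_{i-1},t)$ and $(t,h_i)$ are feasible for all $i$ and all $t\in T_i$.
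\end{definition}

Let $\mu=1$ in the decrease-only model and $\mu=1/2$ in the general model. A point \emph{fails} a set $S$ if fewer than $\mu|S|$ of its pairs with $S$ look feasible. A route is \emph{plausible} if, for every block $B_{2i}$ and every subset $S$ of an adjacent block with $|S|\ge k$, fewer than $k$ points of $B_{2i}$ fail $S$. This condition depends only on $\dhat$.

Each necklace $\cN$ will give an estimate $\est_\cN(u,v)\in[0,\infty]$. The algorithm outputs
\begin{equation}\label{eq:alg}
\dbar(u,v)=\min_{\text{plausible routes}}\ \ \max_{\text{necklaces $\cN$ of the route}}\ \est_\cN(u,v).
\end{equation}

\subsection{The Analysis.}

\begin{lemma}\label{lem:neck}
Every honest route is plausible. Every plausible route has a genuine necklace.
\end{lemma}
\begin{proof}
In an honest route, no point fails $S$ in the decrease-only model, and only points bad for $S$ can fail it in the general model. Lemma~\ref{lem:bad} gives the first claim.

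For the second, choose $h_0,\dots,h_q$ in order. Suppose $h_{i-1}$ forms feasible pairs with a set $S_i\subseteq B_{2i-1}$ of at least $\gamma K\ge k$ points. Choose $h_i\in B_{2i}$ that neither fails nor is bad for either of $S_i$ and $B_{2i+1}$, ignoring a set that does not exist. This excludes fewer than $4k\le K$ points. In each of these sets, at least a $\mu-p-\gamma\ge\gamma$ fraction of the pairs with $h_i$ look feasible and are uncorrupted, hence are feasible. This gives $S_{i+1}$, and at least $\gamma^2K\ge b$ points of $S_i$ from which to form $T_i$.
\end{proof}

The next lemma is proved in Sections~\ref{sec:decest} and~\ref{sec:genest}.

\begin{lemma}[Estimates]\label{lem:est}
There are estimates $\est_\cN$, computable from $\dhat$ in time $2^{m_0}n^{O(1)}$, such that with high probability the following hold for all routes, necklaces and $u,v\in X$.
\begin{enumerate}
\item[(i)] If $\cN$ is genuine, then $\est_\cN(u,v)\ge d(u,v)$.
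\item[(ii)] If the route is honest, then $\est_\cN(u,v)\le d(u,x_1)+5r+d(x_{m_0},v)$.
\end{enumerate}
The estimates depend on $r$ and $\tau$ only through the sets $\widehat O(x),\widehat I(x)$ and possibly an additive term $r$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Lemmas~\ref{lem:neck} and~\ref{lem:est}(i) give $\dbar\ge d$. Let $m=\lceil9/\eps\rceil m_0$. Split the stops of a path realizing $d_m(u,v)$ into stretches of $m_0$ points. One stretch $x_1,\dots,x_{m_0}$ has length $L\le\eps d_m(u,v)/9$. It gives an honest route of duration $2L$, so
\[
\dbar(u,v)\le d(u,x_1)+10L+d(x_{m_0},v)\le d_m(u,v)+9L\le(1+\eps)d_m(u,v).
\]

It remains to evaluate~\eqref{eq:alg}. Plausibility and the observed balls are determined by comparisons $\dhat(x,y)\le jr/(2m_0)$ with integers $0\le j\le2m_0$. Round $r$ down to the nearest number that is $0$ or of the form $2m_0\dhat(x,y)/j$, and scale the times with it. No comparison changes and no estimate increases. So polynomially many durations suffice, and exhaustive search takes time $n^{O(m_0)}$.
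\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:dec} and~\ref{thm:gen} and Corollary~\ref{cor:poset}]
Compute $\dbar$ with $\eps=1$. Number the points along an optimal tour, and split them into $m+1$ paths by their residues modulo $m+1$. Each path has $d_m$-cost at most $\OPT$. Also $d_m(u,v)\le2\,\OPT$ for all $u,v$. Joining the paths gives a tour of $\dbar$-cost at most $6(m+1)\OPT$. The shortest-path metric of $\dbar$ lies between $d$ and $\dbar$, so running~\cite{STV} on it gives true cost $O(m)\,\OPT$.

For a poset, take the transitive closure of the pairs with $\dbar(u,v)=0$. This is the required suborder. Each true chain splits by residues into $m+1$ of its chains, and a minimum chain partition can be found by bipartite matching.
\end{proof}

\subsection{Estimates in the Decrease-Only Model.}\label{sec:decest}

\begin{proof}[Proof of Lemma~\ref{lem:est} in the decrease-only model]
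Take $q=3$ and $b=\lceil8k/(1-p)^2\rceil+2$. Let
\[
G=\bigcap_{t\in T_1}\widehat O(t)\ \cap\ \bigcap_{t\in T_3}\widehat I(t).
\]
Define $\est_\cN(u,v)$ as the $(2k+1)$-st largest value of $\dhat(u,y)+\dhat(y,v)$ over $y\in G$, or $\infty$ if $|G|\le2k$.

Fix $u,v$ and a lens with at least $b$ points. By a Chernoff bound, more than $2k$ of its points have uncorrupted pairs with both $u$ and $v$, except with probability $e^{-k}$. With high probability this holds for all $n^6$ choices.

If $\cN$ is genuine, then~\eqref{eq:nest} and $\dhat\le d$ give $T_2\subseteq O(h_1)\cap I(h_2)\subseteq G$. So more than $2k$ points of $G$ have value $d(u,y)+d(y,v)\ge d(u,v)$. This proves (i).

If the route is honest, then $\cN$ is genuine and $|G|>2k$. Fewer than $2k$ points are bad for $T_1$ or $T_3$. Any other $y\in G$ has an uncorrupted pair with each of these beads, so $y\in O(x_1)\cap I(x_{m_0})$ by~\eqref{eq:nest}. Its value is at most $d(u,x_1)+2r+d(x_{m_0},v)$. This proves (ii).
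\end{proof}

\section{Finding Tours in the General Setting.}\label{sec:gen}

Throughout this section $p<1/2$. We first give a procedure that finds reliable sets from the corrupted data. We then take medians over these sets.

\subsection{Extracting a Reliable Set.}

Let $\delta=\gamma/20$ and $\kappa=\gamma^2$. Choose an integer $\lambda\ge1$, and then a constant $0<\eta<\kappa$, such that
\begin{equation}\label{eq:const}
\sum_{j>\lambda}8e^{-\kappa j}\le\frac\delta2,
\qquad
e^{4\lambda\eta}\,\frac{1-e^{-\kappa}}{1-e^{\eta-\kappa}}\le1+\delta .
\end{equation}
For $2\le N\le n$ put
\[
\ell_N=2\lceil\eta^{-1}\ln N\rceil+6\lambda,\qquad E_N=C(\ln n+\ln^2N),
\]
where $C$ is a large constant. In particular $E_N\ge\max(2k+1,4\ell_N)$. In this subsection we fix $N$ and drop the subscripts.

\begin{definition}[Probe]
A \emph{probe} $\Pi$ is a list of out-balls $O_1,\dots,O_\ell$ and in-balls $I_1,\dots,I_\ell$, given by their radii and by $2\ell$ distinct centers. Its \emph{support} is $U=(\bigcup_iO_i)\cap(\bigcup_iI_i)$. It is \emph{nested} if $O_1\subseteq\dots\subseteq O_\ell$ and $I_1\subseteq\dots\subseteq I_\ell$.
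\end{definition}

A point $y$ has two \emph{true strings} in $\{0,1\}^\ell$, which record its membership in the balls $O_i$ and in the balls $I_i$. Using $\dhat$ in place of $d$ gives two \emph{observed strings}. We locate the change from zeros to ones by the usual cumulative-sum rule: $\cut_\alpha(w)$ is the least $s\in\{0,\dots,\ell\}$ minimizing $\sum_{i\le s}(w_i-\alpha)$. Define
\begin{align*}
\sigma(y)&=\text{the larger value of $\cut_{1/2}$ on the two true strings},\\
\sigma^-(y)&=\text{the larger value of $\cut_{\theta}$ on the two observed strings},\\
\sigma^+(y)&=\text{the larger value of $\cut_{1-\theta}$ on the two observed strings}.
\end{align*}
A point outside $U$ has an all-zero true string, so it has $\sigma(y)=\ell$. Let $\omega(j)=\min(1,e^{-\kappa j})$.

\begin{quote}
$\Extract(\Pi,G,N)$, where $G\subseteq X$. For $s=0,\dots,\ell/2$, compute
\[
A_s=\{y\in G:\sigma^+(y)\le s-\lambda\},\qquad
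\Psi_s=\sum_{y\in G}\omega(\sigma^-(y)-s-\lambda).
\]
Return the first $A_s$ with $|A_s|\ge E/\delta$ and $\Psi_s\le(1+10\delta)|A_s|$, if there is one.
\end{quote}

Here $A_s$ holds the points that clearly appear to have $\sigma(y)\le s$, and $\Psi_s$ is a generous count of the points that might.

\begin{lemma}[Extraction]\label{lem:ext}
With high probability the following holds for every probe $\Pi$, set $G$ and lens $W$. Suppose that
\begin{itemize}
\setlength{\itemsep}{0pt}
\item $p<1/3$ or $\Pi$ is nested;
\item $|W|\le N$, and $W$ contains the centers and the support $U$ of $\Pi$;
\item $|G\setminus W|\le2k$ and $|U\setminus G|\le2k$.
\end{itemize}
Then:
\begin{enumerate}
\item[(a)] Any set $A$ returned by $\Extract(\Pi,G,N)$ is reliable, with $|A|\ge k/\gamma$ and $|A\setminus U|\le\gamma|A|$.
\item[(b)] If $\Pi$ is nested and $|O_1\cap I_1|\ge2E/\delta$, then a set is returned.
\end{enumerate}
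\end{lemma}

\begin{proof}
\textbf{Errors in the cuts.} Fix $y$. A position in one of its strings is corrupted if the pair formed by $y$ and the corresponding center is. If a true string has $\cut_{1/2}=c$, its \emph{windows} are the intervals $(c,c+j]$ and $(c-j,c]$ of positions in $\{1,\dots,\ell\}$. A window of length $j$ is \emph{atypical} if, for some $\beta\in\{0,1\}$, more than $pj_\beta+\gamma j$ of its $j_\beta$ positions with true bit $\beta$ are corrupted. Let $\xi(y)$ be the largest length of an atypical window in either string, or $0$ if there is none. It does not depend on the adversary. Hoeffding's inequality gives
\begin{equation}\label{eq:tail}
\Pr[\xi(y)=j]\le8e^{-2\kappa j}\qquad(j\ge1).
\end{equation}

Let $j>\xi(y)$. By the choice of $c$, the window $(c,c+j]$ has at least $j/2$ true ones. If $p<1/3$, it thus has at least $(1-p)j/2-\gamma j>j/3$ observed ones, so the observed $\cut_{1/3}$ is not $c+j$. In the same way $(c-j,c]$ has more than $j/3$ observed zeros, so the observed $\cut_{2/3}$ is not $c-j$. Hence
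\begin{equation}\label{eq:one}
\sigma^-(y)\le\sigma(y)+\xi(y),\qquad\sigma^+(y)\ge\sigma(y)-\xi(y).
\end{equation}
If $\Pi$ is nested, a true string has the form $0^c1^{\ell-c}$. In a window of length $j>\xi(y)$, fewer than $\theta j$ observed bits are then wrong. So neither observed cut equals $c\pm j$, and
\begin{equation}\label{eq:two}
|\sigma^-(y)-\sigma(y)|\le\xi(y),\qquad|\sigma^+(y)-\sigma(y)|\le\xi(y).
\end{equation}
In particular, \eqref{eq:one} holds under either alternative in the first hypothesis.

\textbf{The high-probability event.} Call $y$ \emph{unstable} if $\xi(y)>\lambda$, and \emph{stable} otherwise. For $s\ge0$ let
\[
M_s=\{y\in W:\sigma(y)\le s\},\qquad\Phi_s=\sum_{y\in W}\omega(\sigma(y)-s)\ \ge\ |M_s| .
\]
We claim that with high probability, for all $W$ and $\Pi$ as in the lemma, all $0\le s\le\ell$ and all $x\in X$,
\begin{align}
\sum_{y\in W\text{ unstable}}\omega(\sigma(y)-\xi(y)-s)&\le\delta\Phi_s+E,\label{eq:c1}\\
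|\{y\in M_s:\{x,y\}\in H\}|&\le(p+\delta)|M_s|+E.\label{eq:c2}
\end{align}
The centers contribute at most $2\ell\le E/2$ to~\eqref{eq:c1}. The other terms are independent and lie in $[0,1]$; let $Z$ be their sum. Since $\omega(i-j)\le e^{\kappa j}\omega(i)$ for $j\ge0$, \eqref{eq:tail} and~\eqref{eq:const} give $\EE Z\le\delta\Phi_s/2$. Thus $\EE e^Z\le e^{2\EE Z}\le e^{\delta\Phi_s}$, and~\eqref{eq:c1} fails with probability at most $e^{-E/2}$. By Hoeffding's inequality, \eqref{eq:c2} fails with probability at most $e^{-8\delta E}$.

Both events depend on each ball only through its center and its intersection with $W$. Given $W$, these have at most $N^2$ possibilities. So there are at most $2n^5(\ell+1)N^{4\ell}$ events. The logarithm of this number is $O(\ln n+\ln^2N)$, and the claim follows for large $C$.

\textbf{Proof of (a).} Let $A=A_s$ be returned, so $E\le\delta|A|$. We bound $\Phi_s$ in three parts. The stable points of $W\cap G$ contribute at most $\Psi_s$, by~\eqref{eq:one}. The unstable points contribute at most $\delta\Phi_s+E$, by~\eqref{eq:c1}. At most $2k$ points of $W\setminus G$ lie in $U$, and the others contribute at most $Ne^{-\kappa\ell/2}\le1$ in total. Therefore
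\[
|M_s|\le\Phi_s\le\frac{\Psi_s+2E}{1-\delta}\le(1+14\delta)|A| .
\]
If $y\in A\cap W$ has $\sigma(y)>s$, then $\sigma(y)-\xi(y)\le s-\lambda$ by~\eqref{eq:one}. So $y$ is unstable and contributes $1$ to~\eqref{eq:c1}. This gives
\[
|A\setminus M_s|\le2k+\delta\Phi_s+E\le4\delta|A| .
\]
By~\eqref{eq:c2}, the number of corrupted pairs between any point and $A$ is at most
\[
(p+\delta)(1+14\delta)|A|+E+4\delta|A|\le(p+20\delta)|A|=(p+\gamma)|A| .
\]
So $A$ is reliable. The other claims follow from $M_s\subseteq U$ and $E/\delta\ge k/\gamma$.

\textbf{Proof of (b).} Here $M_0=O_1\cap I_1$. Choose an integer $t\ge0$ maximizing $|M_t|e^{-\eta t}$, and put $z=|M_t|$. Then $z\ge2E/\delta$, $t\le\eta^{-1}\ln N$, and $|M_{t+j}|\le e^{\eta j}z$ for all $j\ge0$. By~\eqref{eq:const},
\[
\Phi_t\le\Phi_{t+3\lambda}\le\Phi_{t+4\lambda}=(1-e^{-\kappa})\sum_{j\ge0}e^{-\kappa j}|M_{t+4\lambda+j}|\le(1+\delta)z .
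\]
Take $s=t+2\lambda$, so that $s+\lambda\le\ell/2$. By~\eqref{eq:two}, $A_s$ contains every stable point of $M_t\cap G$. Using~\eqref{eq:c1} at $t$, we get
\[
|A_s|\ge z-2k-(\delta\Phi_t+E)\ge(1-3\delta)z\ge E/\delta .
\]
Split $\Psi_s$ among the points outside $W$, the stable points of $W$ and the unstable ones. Using~\eqref{eq:two}, and~\eqref{eq:c1} at $t+3\lambda$, we get
\[
\Psi_s\le2k+\Phi_{t+4\lambda}+(\delta\Phi_{t+3\lambda}+E)\le(1+4\delta)z\le(1+10\delta)|A_s| .
\]
So this value of $s$ passes both tests.
\end{proof}

\subsection{Estimates in the General Model.}\label{sec:genest}

Let $N_0=\lceil\ln^3n\rceil$, and assume Lemma~\ref{lem:ext} holds for $N=n$ and $N=N_0$. Note that $E_n=O(\log^2n)$ while $E_{N_0}=O(\log n)$. Let
\[
b=\ell_n+2\ell_{N_0}+\lceil2E_{N_0}/\delta\rceil=\Theta(\log n).
\]
A subsequence $a_\ell,\dots,a_1,a'_1,\dots,a'_\ell$ of a route defines the probe with $O_i=O(a_i)$ and $I_i=I(a'_i)$. By~\eqref{eq:nest}, it is nested if consecutive pairs of the subsequence are feasible. In an honest route, $O_1\cap I_1$ also contains all route points between $a_1$ and $a'_1$.

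\begin{lemma}\label{lem:fam}
There is an even $q$, with $q=16$ if $p<1/3$ and $q=O(\log n)$ otherwise, for which the following holds. From a necklace and the observed balls of its route, one can compute in time $2^{m_0}n^{O(1)}$ a family $\cF$ of sets such that:
\begin{enumerate}
\item[(a)] If the necklace is genuine, every $A\in\cF$ is reliable and has $|A|\ge k/\gamma$.
\item[(b)] If the route is honest, each of the lenses $O(x_1)\cap I(h_{q/2-1})$ and $O(h_{q/2+1})\cap I(x_{m_0})$ contains at least a $1-\gamma$ fraction of some $A\in\cF$.
\end{enumerate}
\end{lemma}

\begin{proof}
The family consists of the outputs of the calls to $\Extract$ listed below. For (a), we check the hypotheses of Lemma~\ref{lem:ext} for each call. For (b), by Lemma~\ref{lem:ext}(a) and~\eqref{eq:nest}, it is enough to find one successful call with all centers at or before $h_{q/2-1}$, and one with all centers at or after $h_{q/2+1}$.

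\textbf{The case $p\ge1/3$.} Take the least even $q$ with $(q/2-2\ell_n)b\ge2E_n/\delta$. Call $\Extract(\Pi,X,n)$ for every probe formed by $2\ell_n$ hubs. In a genuine necklace these probes are nested, so Lemma~\ref{lem:ext} applies with $W=X$.

In an honest route, take the first $\ell_n$ and last $\ell_n$ of the hubs $h_0,\dots,h_{q/2-1}$. At least $2E_n/\delta$ route points lie between the two groups, so the call succeeds. The same holds for $h_{q/2+1},\dots,h_q$.

\textbf{The case $p<1/3$.} Take $q=16$. The \emph{global} calls are $\Extract(\Pi,X,n)$ for every probe formed by $2\ell_n$ points of the route. Lemma~\ref{lem:ext} applies to all of them with $W=X$. They can succeed only by returning $\Omega(\log^2n)$ points, so we add \emph{local} calls for small lenses.

Fix $c\in\{4,13\}$. For $j=0,1,2$ let $W_j=O(h_{c-1-j})\cap I(h_{c+j})$. For $j=1,2$ let $G_j$ be the set of points that lie in $\widehat O(t)$ for at least half of all $t\in T_{c-j}$, and in $\widehat I(t)$ for at least half of all $t\in T_{c+j}$. If $|G_2|\le N_0-2k$, call $\Extract(\Pi,G_1,N_0)$, where $\Pi$ is formed by the first $\ell_{N_0}$ and last $\ell_{N_0}$ points of $T_c$.

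Suppose the necklace is genuine, and let $y$ be bad for neither $T_{c-j}$ nor $T_{c+j}$. If $y\in W_{j-1}$, then by~\eqref{eq:nest} it lies in the true version of every ball used to define $G_j$, and so $y\in G_j$. If $y\in G_j$, then it lies in a true ball from each of the two beads, and so $y\in W_j$. Hence
\begin{equation}\label{eq:sand}
|W_{j-1}\setminus G_j|\le2k,\qquad|G_j\setminus W_j|\le2k\qquad(j=1,2).
\end{equation}
If the local call is made, then $|W_1|\le|G_2|+2k\le N_0$. The centers and support of its probe lie in $W_0\subseteq W_1$. By~\eqref{eq:sand}, Lemma~\ref{lem:ext} applies with $W=W_1$. This proves (a).

Now suppose the route is honest. If the local call is made, it succeeds, since $b-2\ell_{N_0}\ge2E_{N_0}/\delta$ points of $T_c$ lie in $O_1\cap I_1$. Otherwise $|W_2|>N_0-4k\ge2E_n/\delta$. A global probe with $\ell_n$ centers in $T_{c-3}$ and $\ell_n$ centers in $T_{c+3}$ has $O_1\cap I_1\supseteq W_2$, so that call succeeds. The values $c=4$ and $c=13$ give the two calls required for (b).
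\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est} in the general model]
Let $T=T_{q/2}$ and $T'=T_{q/2+1}$. Writing $\med$ for the lower median, set
\begin{align*}
f(u)&=\min_{A\in\cF}\ \med_{y\in A}\Bigl(\dhat(u,y)+\med_{t\in T}\dhat(y,t)\Bigr),\\
f'(v)&=\min_{A\in\cF}\ \med_{y\in A}\Bigl(\med_{t\in T'}\dhat(t,y)+\dhat(y,v)\Bigr),
\end{align*}
where an empty minimum is $\infty$. Define $\est_\cN(u,v)=f(u)+r+f'(v)$.

Suppose $\cN$ is genuine and $A\in\cF$. For at least a $1-p-2\gamma>1/2$ fraction of $y\in A$, the pair $\{u,y\}$ is uncorrupted and $y$ is not bad for $T$. For such $y$, the inner median lies between the smallest and largest true distance from $y$ to $T$. So $f(u)\ge\min_{t\in T}d(u,t)$, and likewise $f'(v)\ge\min_{t'\in T'}d(t',v)$. All pairs in $T\times T'$ are feasible and thus have distance at most $r$. This proves (i).

If the route is honest, take the first set $A$ from Lemma~\ref{lem:fam}(b). At least a $1-p-3\gamma>1/2$ fraction of its points $y$ are as above and also lie in $O(x_1)\cap I(h_{q/2-1})$. They satisfy $d(x_1,y)\le r$, and $d(y,t)\le r$ for all $t\in T$. So $f(u)\le d(u,x_1)+2r$. The second set gives $f'(v)\le2r+d(x_{m_0},v)$. This proves (ii).
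\end{proof}

\section{Lower Bounds.}\label{sec:lower}

Each hard instance is $d_P$ for a random poset $P$ that is independent of $H$. Averaging then gives a fixed hard poset and adversary for any given algorithm. Recall that $\OPT$ is the width of $P$. A partition into $c$ chains gives a tour of cost at most $c$, so the last two bounds below also prove the optimality claim in Corollary~\ref{cor:poset}.

\paragraph{Increase-only.}
Let $w=\lfloor\sqrt{\ln n/\ln(1/p)}\rfloor$. Cut a total order into $\lfloor n/w\rfloor$ consecutive groups of size $w$, plus a remainder, and permute each group at random. Then $\OPT=1$. The adversary sets both distances of each corrupted pair to $1$. Since $p^{\binom w2}\ge n^{-1/2}$, with probability $1-o(1)$ all pairs in some group are corrupted. The order of the first such group is independent of the input. The output tour, shortcut to this group, therefore has expected cost $w/2$. This completes the proof of Theorem~\ref{thm:inc}.

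\medskip
The other two bounds hide one point in each of many sets. Call a point \emph{loose} in a set if it is incomparable with all other points of that set.

\begin{lemma}\label{lem:loose}
Let $L_1,\dots,L_\Lambda$ be disjoint sets of size $V\ge2$, where $\Lambda\ge V\log_2n$, and let $u_i$ be loose in $L_i$. Suppose that, up to total variation distance $o(1)$, the points $u_i\in L_i$ are independent and uniform given the input and the sets. Then the output tour costs more than $V/2$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
If the cost is at most $V/2$, then deleting some $\lfloor V/2\rfloor$ tour edges leaves at most $V/2$ paths, each of which is a chain. Each $u_i$ is then the only point of $L_i$ on its path. For a fixed tour and fixed deleted edges, at most half the points of $L_i$ have this property. A union bound over the deleted edges gives probability at most $n^{V/2}2^{-\Lambda}+o(1)=o(1)$.
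\end{proof}

\paragraph{Decrease-only.}
The bound $\Omega(\log n)$ is known for symmetric metrics~\cite{BDJW,AGJLV}. Here is a proof for posets. Let $V=\lfloor\ln n/(2\ln(1/p))\rfloor$, and cut a total order into consecutive levels of size $V$, plus a remainder. In each level, make one uniformly random point loose. The width is $2$. The adversary restores the total order on every corrupted pair, which only decreases distances.

A level looks totally ordered with probability $p^{V-1}\ge n^{-1/2}$, whichever point is loose. With probability $1-o(1)$ there are at least $n^{1/3}$ such levels, and Lemma~\ref{lem:loose} applies to them. The ratio is $\Omega(V)$. This completes the proofs of Theorem~\ref{thm:dec} and of Theorem~\ref{thm:gen} for $p<1/3$.

\paragraph{General model with $p\ge1/3$.}
The adversary can ignore corrupted pairs at random, so we may assume $p=1/3$. Put
\[
D=\lfloor\tfrac15\log_2n\rfloor,\qquad a=\lfloor D/20\rfloor,\qquad M=D2^D+1 .
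\]
A \emph{slot} is a triple $(z,t,i)\in\{0,1\}^D\times[a^2]\times[M]$. Its \emph{time} is $t$, its \emph{cell} is $(z,t)$, and its \emph{strand} is $(z,i)$. There are $N=2^Da^2M$ slots. The \emph{gap} from $(z,t)$ to $(z',t')$ is
\[
(t'-t)/a-\|z-z'\|_1 .
\]
The gap across two steps is at least the sum of their gaps. Define a poset $P_0$ on the slots: one slot is below another if it is earlier on the same strand, or if the gap between their cells is at least $6$. This relation is transitive. Its strands are chains, so its width is at most $N/a^2$.

A pair of slots is \emph{near} if $|t-t'|<6a$. It is \emph{noisy} if it is not near and $\|z-z'\|_1<a$. Every comparable pair of $P_0$ is noisy, or is near and on one strand. All true and reported relations below go forward in time. So each pair with distinct times is described by one \emph{bit}, which is $1$ if the earlier point is below the later one.

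Let $\cQ$ be the distribution of the bits of $P_0$ after each noisy bit is flipped independently with probability $1/3$. An adversary can clearly produce $\cQ$ from $P_0$. The next lemma produces almost the same distribution from a poset with a loose point in any prescribed slot.

\begin{lemma}[Hiding a loose point]\label{lem:hide}
For every slot $s^*$ there is a random poset $P_1$ on $N$ points, with a loose point $u$, and an adversary with the following property. The adversary constructs a bijection $\phi$ from points to slots with $\phi(u)=s^*$. The reported bits, indexed by slots through $\phi$, are within total variation distance $n^{-10}$ of $\cQ$.
\end{lemma}

\begin{proof}
\textbf{The poset.} Give each point a \emph{home} cell, with $M$ points per cell. The home of $u$ is the cell $(z^*,t^*)$ of $s^*$, and $u$ has no relations. For $x,y\ne u$, let $g$ be the gap from the home of $x$ to that of $y$. Put $x<y$ if $g\ge8$. If $4\le g<8$ and their times differ by at least $6a$, put $x<y$ according to an independent fair coin. There are no other relations. Two consecutive relations span a gap of at least $8$, so $P_1$ is transitive.

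\textbf{The row of $u$.} The adversary samples the bits of the pairs at $s^*$ from $\cQ$. Call a slot \emph{needy} if its bit is $1$. Call a point $x$ \emph{marked} if $\{u,x\}\in H$. We must place marked points in all needy slots.

Needy slots occur only in cells with $\|z-z^*\|_1<a$. By Chernoff bounds, except with probability $Ne^{-\Omega(M)}$, every cell has at most $0.7M$ needy slots and is home to at least $M/4$ marked points.

\textbf{Moving marked points inward.} Consider each time $t$ and each hypercube edge $zz'$ with $\|z-z^*\|_1=j<a$ and $\|z'-z^*\|_1=j+1$. The cells $(z,t)$ and $(z',t)$ exchange $2^D$ points, and those moving from $z'$ to $z$ are all marked.

A cell at distance $j\le a$ from $z^*$ must supply $j2^D\le M/20$ marked points, and it takes part in at most $D$ exchanges. So each cell can use distinct points whose home it is, and $u$ can stay in place. Every point moves along at most one edge and keeps its time. Afterwards, a cell at distance $j<a$ holds at least $(D-j)2^D\ge0.9M$ marked points.

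\textbf{Forging the strands.} Place $u$ in $s^*$. In each cell at distance less than $a$ from $z^*$, form one group from $\lceil0.7M\rceil$ free slots, including all needy ones, and equally many marked points. The remaining slots and points form a second group. Every other cell is a single group. Each group has at least $2^D$ slots.

Fill the groups in order of time. A point may take a slot in its group if it has a corrupted pair with every point, other than $u$, already placed in a near slot of that strand. This involves fewer than $6a$ pairs. They have not been examined before, and they are disjoint for different point--slot combinations. The allowed combinations thus form a random bipartite graph with independent edges of probability at least $3^{-6a}\ge2^{-D/2}$. By a union bound over violations of Hall's condition, it has a perfect matching except with probability $\exp(-\Omega(2^{D/2}))$.

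These matchings define $\phi$. The total failure probability is below $n^{-10}$. On failure, the adversary reports the truth and uses any $\phi$ with $\phi(u)=s^*$.

\textbf{The reported bits.} Pairs at $u$ have true bit $0$. The adversary reports $1$ exactly on the needy slots, which hold marked points. The other near pairs also have true bit $0$. It reports $1$ exactly for those on a common strand, which are corrupted by construction. A pair that is neither near nor noisy has negative gap between its slots. Home gaps and slot gaps differ by at most $2$, so its true bit is $0$, as in $P_0$, and it is left unchanged.

The noisy pairs not containing $u$ remain. The construction of $\phi$ used neither their corruption status nor their coins. For such a pair, the bit $\beta$ in $P_0$ is $1$ exactly when the slot gap is at least $6$. There are two cases.
\begin{itemize}
\item The home gap is below $4$ or at least $8$. Then the true bit is $\beta$, and the adversary flips it if the pair is corrupted.
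\item The home gap lies in $[4,8)$. Then the true bit is a fair coin, and the adversary replaces it by $\beta$ if the pair is corrupted.
\end{itemize}
The reported bit equals $\beta$ with probability $\frac23$ in the first case, and with probability $\frac13+\frac23\cdot\frac12=\frac23$ in the second. These events are independent. Apart from the failure event, we have generated $\cQ$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:gen} for $p\ge1/3$]
A \emph{level} consists of $a^2$ mutually incomparable parts of $N$ points each, so it has $V=a^2N$ points. Choose a part and a slot $s^*$ uniformly at random, and apply Lemma~\ref{lem:hide} in that part. Every other part is a copy of $P_0$, on which the adversary produces $\cQ$.

Stack $\Lambda=\lceil V\log_2n\rceil$ independent levels, each entirely below the next. This uses $n^{4/5+o(1)}$ points, and the rest form a chain on top. Pairs not inside one part are reported truthfully. The width is at most $(a^2-1)N/a^2+N\le2N$.

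Give each part a fixed set of names, and assign these to its points uniformly at random. The resulting bijections from names to slots are uniform, and independent of the chosen slots and of the slot-indexed bits. The input is a function of these bijections and bits. By Lemma~\ref{lem:hide}, up to total variation distance $\Lambda n^{-10}$, the bits are independent of the chosen parts and slots. So Lemma~\ref{lem:loose} applies to the levels. With probability $1-o(1)$, the output tour costs more than
\[
\frac V2=\frac{a^2N}2\ge\frac{a^2}4\,\OPT=\Omega(\log^2n)\,\OPT.\qedhere
\]
\end{proof}

\end{document}
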